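# Near-Optimal Sample Complexity of OmniMechanism Design for Human-AI Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system that consults human experts must decide when to ask, what to show, and how to use the answer, often under losses and query costs that are unknown at training time. Gao et al. (2026) address this with *collaborative omnimechanisms*: outcome models, learned once from logged interactions, whose post-processing is near-optimal for every loss and cost in a family. For logging coverage $\gamma$ and accuracy $\varepsilon$, their algorithm uses order $\gamma^{-3}\varepsilon^{-4}$ samples, while their lower bound has order $\gamma^{-1}\varepsilon^{-2}$. We close this polynomial gap. With $K$ actions, $k$ outcomes, a cost family $\mathcal C$ and a policy class of Natarajan dimension $d$, a deterministic model satisfying their collaborative outcome indistinguishability condition can be learned with probability $1-\delta$ from

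$$\widetilde O\left(\frac{d\log K+k+\log(|\mathcal C|/\delta)}{\gamma\varepsilon^2}\right)$$

samples, and every term is necessary. For softmax post-processing at any fixed temperature, our upper and lower bounds match up to a constant. For exact loss minimization, they match up to a factor $\log K\cdot\log(kK/\varepsilon)$. The main tool is a Bernstein inequality for a predictor that makes one pass through the context space. The learner is information-theoretic, and we make no claim about its running time.

## 1 Introduction

People respond differently to AI advice depending on how it is presented, so the presentation is part of the decision. The price of an expert's time, and the errors that matter most, also change between deployments. Gao et al. (2026) treat both issues with one learned model of the outcome of each collaboration action. If the model satisfies *collaborative outcome indistinguishability* (COI), then acting on it competes with the best policy in a benchmark class, for all bounded losses and all costs in a given family.

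Each training example may require a human judgment, so the first challenge is ***the amount of logged data***. The main theorem of Gao et al. audits a candidate model using

$$m=O\left(\frac{(1+B_c)^2}{\gamma^2\varepsilon^2}\Big(d\log K+(1+\tau)^2k+\log\frac{|\mathcal C|}{\delta}\Big)\right)\tag{1}$$

samples, where $B_c$ bounds the costs and $\tau$ is the inverse temperature of the post-processing. Their boosting algorithm makes $O(\gamma^{-1}\varepsilon^{-2}\log k)$ audits, each on fresh data. Their lower bound is $\Omega((d+\log(1/\delta))/(\gamma\varepsilon^2))$.

The second challenge is that ***the output must be a single deterministic model***. Online-to-batch methods reach $\varepsilon^{-2}$ rates in binary omniprediction, but return randomized predictors (Okoroafor et al., 2025). Noarov and Roth (2026) remove the randomness, up to logarithmic factors, for a scalar outcome that is always observed. They confine the prediction at a context seen $t$ times to a confidence interval of width about $t^{-1/2}$. With $k$ outcomes the analogous region has $\ell_1$ radius about $\sqrt{k/t}$, which puts an extra factor $k$ into the rounding variance. Determinism can be costly: for calibrated multiaccuracy it changes the exponent of $\varepsilon$ (Lu et al., 2026).

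**Our contributions.** We determine the sample complexity of COI and of omnimechanism learning up to explicit logarithmic factors, under the assumptions of Gao et al.

(a). **Learning at the rate $\gamma^{-1}\varepsilon^{-2}$.** Theorem 4.1 learns a deterministic COI model for every $\tau\in(0,\infty]$. The bound is linear in $k$ and does not involve $B_c$. For finite $\tau$, the entire procedure uses at most a constant multiple of the samples in *one* audit (1).

(b). **A Bernstein inequality for a deterministic predictor.** We process regions of the context space in sequence and predict once in each. The resulting predictor obeys a variance-sensitive tail bound, even for tests that read its own predictions (Lemma B.3).

(c). **Matching lower bounds.** Theorem 4.3 strengthens the known lower bound from $d$ to $d\log K$ and adds the terms $k$ and $\log|\mathcal C|$.

(d). **A cheaper auditor.** Proposition 5.1 improves (1) itself. It replaces $\gamma^{-2}$ by $\gamma^{-1}$ and $(1+\tau)^2$ by $\log(2+\tau)$, and removes $B_c$.

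## 2 Setup

We use the contextual-bandit formulation of Gao et al.

**Actions, outcomes and data.** A context $z\sim\mathcal D_Z$ contains the input and the AI prediction. An action $a\in\mathcal A$ specifies whether to defer, which signal to display, and how to combine the answers. It produces an outcome $o\sim p^*(\cdot\mid z,a)$ in $\mathcal O$. We write $K=|\mathcal A|\ge2$ and $k=|\mathcal O|\ge2$, and call $(\mathcal D_Z,p^*)$ the *environment*. The learner sees independent triples $(z,a,o)$, with $a$ drawn from a known logging policy satisfying $\pi_{\log}(a\mid z)\ge\gamma$ for all $z,a$. In particular $\gamma\le1/K$.

**Losses, costs and benchmarks.** An objective is a pair $\omega=(\ell,c)\in\Omega=[0,1]^{\mathcal O}\times\mathcal C$. Here $\mathcal C$ is a finite family of bounded functions $c(z,a)$. The query costs of Gao et al. are the special case $r(a)c(z)$, where $r(a)\in\{0,1\}$ indicates deferral.

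The benchmark $\mathcal H$ is a class of deterministic policies with Natarajan dimension at most $d$, where $d\ge1$. For their class $\mathcal R\times\Phi\times\mathcal G$, one may take $d=d_{\mathcal R}+d_\Phi+\log_2|\mathcal G|$. To avoid measurability questions we take $\mathcal H$ countable.

**Post-processing.** A *model* is a function $p:\mathcal Z\times\mathcal A\to\Delta(\mathcal O)$. Under $\omega$, it gives action $a$ a score and induces a policy:

$$f_a^\omega(z)=\langle\ell,p(\cdot\mid z,a)\rangle+c(z,a),\qquad \pi^\omega(a\mid z)\propto\exp(-\tau f_a^\omega(z)).$$

For $\tau=\infty$, the policy takes the first action of minimum score. Let $V(\pi;\omega;p)=\mathbb E_z\sum_a\pi(a\mid z)f_a^\omega(z)$. Costs cancel in the gap between true and simulated loss, which equals

$$G(\pi,\ell;p)=\mathbb E_z\sum_a\pi(a\mid z)\,\langle\ell,\;p^*(\cdot\mid z,a)-p(\cdot\mid z,a)\rangle .$$

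**Definition 2.1 (Gao et al., 2026).** A model $p$ is *$\varepsilon$-COI* if, for every $\omega=(\ell,c)\in\Omega$:

- (Hypothesis-OI) $|G(h,\ell;p)|\le\varepsilon$ for all $h\in\mathcal H$;
- (Decision-OI) $|G(\pi^\omega,\ell;p)|\le\varepsilon$.

It is an *$\varepsilon$-omnimechanism* if, for every $\omega$, the *regret* $V(\pi^\omega;\omega;p^*)-\inf_{h\in\mathcal H}V(h;\omega;p^*)$ is at most $\varepsilon$.

By Theorem 4.1 of Gao et al., an $\varepsilon$-COI model is a $(2\varepsilon+\tau^{-1}\log K)$-omnimechanism.

## 3 Methodology

We reduce the data to arrays of Poisson counts, and then treat learning as a zero-sum game against the environment.

### 3.1 From Logged Data to Cell Counts

Fix a size parameter $N$. A pilot sample determines a finite partition of $\mathcal Z$ into *cells* $j=1,\dots,J$. On each cell, the policies in a net of $\mathcal H$ are constant and the costs are nearly constant. Appendix B.2 gives the construction. The number of cells does not enter any bound.

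Next, take $M\sim\mathrm{Poi}(2N/\gamma)$ fresh triples. Keep each with probability $\gamma/\pi_{\log}(a\mid z)$, and assign each kept triple to one of two samples by a fair coin. Let $\mu_j$ be the mass of cell $j$, let $m_j=N\mu_j$, and let $q_{ja}$ be the average of $p^*(\cdot\mid z,a)$ over that cell. By Poisson thinning, the counts in the two samples are all independent, with

$$Y_{jao},\;Y'_{jao}\sim\mathrm{Poi}\big(m_j\,q_{ja}(o)\big).\tag{2}$$

### 3.2 Our Algorithm

A *table* assigns to each pair $(j,a)$ a point of a fixed finite grid $\mathcal Q\subset\Delta(\mathcal O)$. It defines a deterministic model that is constant on cells.

> **Algorithm 1 (COI-Minimax).**
> 1. Build the cells from $2N$ logged contexts.
> 2. Draw $M$. If $M>4N/\gamma$, return any model. Otherwise form the counts (2).
> 3. Among randomized rules from counts to tables, choose one minimizing the worst-case probability of violating COI. The worst case is over environments for which the pilot is accurate (Appendix B.2).
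> 4. Apply this rule once and return the table.

By the minimax theorem, it is enough to exhibit a good rule for each prior on environments. This is the strategy of Hart's proof of calibration (Hart, 2022). Given a prior, let $\mathcal F_j$ be generated by both samples in cells $1,\dots,j$. Let $\mathcal G_j$ be generated by $\mathcal F_{j-1}$ and the first sample in cell $j$. The *sweep predictor* is

$$\bar p_{ja}=\frac{\mathbb E[m_jq_{ja}\mid\mathcal G_j]}{\mathbb E[m_j\mid\mathcal G_j]},\tag{3}$$

taken to be uniform if the denominator vanishes.

**Intuitive walkthrough.** Four observations drive the analysis.

1. **Each cell is predicted once.** There is no mixture of predictors to round.
2. **The second sample makes errors cancel.** It is hidden when $\bar p_j$ is chosen and revealed afterwards. Its residuals therefore form a martingale across cells, even for tests that depend on $\bar p_j$.
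3. **The first sample controls large cells.** A cell's total residual could a priori have order $m_j$. For a fixed action and loss, the first sample reduces this to order $\sqrt{m_j}$, whatever the value of $k$. Since $\sum_jm_j=N$, the residuals sum to order $\sqrt N$.
4. **Selecting an action costs a logarithm.** A test that chooses its action after reading $\bar p_j$ increases the variance bound by a factor $O(\log K)$.

## 4 Theoretical Guarantees

We state the upper bound, then its consequence for omnimechanisms, and then the lower bound. All proofs are in Appendix B. Define

$$\Lambda=1+\min\{\tau,\log K\},\qquad L=\log\big(2+\min\{\tau,\,kK/\varepsilon\}\big).$$

**Theorem 4.1 (Sample Complexity of COI Learning).** *Let $\tau\in(0,\infty]$ and $\varepsilon,\delta\in(0,1/2]$. There is a learner that, in every environment, outputs a deterministic $\varepsilon$-COI model with probability at least $1-\delta$ from*

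$$n=O\left(\frac{d\log K+\Lambda\big(kL+\log(|\mathcal C|/\delta)\big)}{\gamma\varepsilon^2}\right)$$

*logged samples in total. The implicit constant is universal.*

Since $\Lambda L\le(1+\tau)^2$ and $\Lambda\le K\le1/\gamma$, this total is at most a constant multiple of (1). Taking $\tau=\infty$ and accuracy $\varepsilon/2$ gives the following.

**Corollary 4.2 (Omnimechanism Learning).** *An $\varepsilon$-omnimechanism whose model and policies are all deterministic can be learned with probability at least $1-\delta$ from*

$$O\left(\frac{\log K\,\big(d+k\log(kK/\varepsilon)+\log(|\mathcal C|/\delta)\big)}{\gamma\varepsilon^2}\right)$$

*logged samples.*

Call a family of policies $(\pi^\omega)_{\omega\in\Omega}$ *local* if $\pi^{(\ell,c)}(\cdot\mid z)$ depends on $c$ only through $c(z,\cdot)$. The post-processing of any model is local, at every temperature.

**Theorem 4.3 (Lower Bound).** *Let $d,n_{\mathcal C}\ge1$ and $K,k\ge2$ be integers. Let $\gamma\le1/K$, $\varepsilon\le1/256$, $\delta\le1/8$ and $\tau\in(0,\infty]$. Fix one of the following tasks:*

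1. *output an $\varepsilon$-COI model;*
2. *output a local family of policies with regret at most $\varepsilon$ for every $\omega$.*

*A learner that solves this task with probability at least $1-\delta$, on every instance with these parameters and $|\mathcal C|\le n_{\mathcal C}$, needs*

$$n=\Omega\left(\frac{d\log K+k+\log(n_{\mathcal C}/\delta)}{\gamma\varepsilon^2}\right)$$

*samples. For task 2, this holds already for query costs $r(a)c(z)$ with $0\le c\le1/2$ and any nonconstant $r$.*

For fixed $\tau<\infty$, both $\Lambda$ and $L$ are bounded. The two theorems then determine the sample complexity of COI up to a constant. The cost term for task 1 uses general action-dependent costs. For omnimechanisms, the bounds differ by at most a factor $O(\log K\log(kK/\varepsilon))$. They match up to a constant when $d\ge k\log(kK/\varepsilon)+\log(|\mathcal C|/\delta)$.

## 5 Extension

The proofs for this section are in Appendix C.

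**Auditing a given model.** A *COI auditor* receives a model $p$ and fresh data. With probability at least $1-\delta$, it either correctly certifies $\varepsilon$-COI, or returns a policy and objective from Definition 2.1, together with a sign, whose signed gap exceeds $\varepsilon/2$.

**Proposition 5.1.** *For $\tau<\infty$ there is a COI auditor using*

$$O\left(\frac{d\log K+k\log(2+\tau)+\log(|\mathcal C|/\delta)}{\gamma\varepsilon^2}\right)\text{ samples.}$$

**Randomized models.** The factor $\Lambda$ arises only from determinism.

**Proposition 5.2.** *If the model may read an independent random seed along with each context, Theorem 4.1 holds with $\Lambda$ replaced by $1$.*

**Multiple experts.** Our costs may depend on the whole action. Routing among experts with different prices is therefore covered by including the expert's identity in $a$.

## 6 Conclusion

A deterministic collaborative omnimechanism can be learned at the rate $\gamma^{-1}\varepsilon^{-2}$ needed for a single objective, up to logarithmic factors. Supporting all losses and all costs in $\mathcal C$ adds terms of order $k$ and $\log|\mathcal C|$, and both are unavoidable. Two questions remain. We do not know whether the factors $\Lambda$ and $L$ are necessary for large $\tau$. Also, Algorithm 1 solves a very large game, so it does not improve the running-time results of Gao et al.

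## Appendix A. Additional Related Work

**Omniprediction and Outcome Indistinguishability.** These notions are due to Gopalan et al. (2022) and Dwork et al. (2021). The split into Hypothesis-OI and Decision-OI is from Gopalan et al. (2023), and Kim and Perdomo (2022) extended it to action-dependent outcomes. Rivkin et al. (2026) show that multiclass omniprediction for all Lipschitz losses needs polynomially more than $\varepsilon^{-2}$ samples. Their action space is a continuum, so this is consistent with Theorem 4.1. They also perturb predictions at random and apply chaining (Dudley, 1967) to decision tests, and we use both devices.

**Deterministic Predictors.** The closest method is that of Noarov and Roth (2026). Three of our ingredients appear there: using a separate sample to stabilize predictions at frequent contexts, covering the tests from unlabeled data, and cutting a lexicographic order at sample points. We replace their confidence intervals and rounding step by the sweep (3).

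**Offline Policy Learning.** For a single loss, the rate $d/(\gamma\varepsilon^2)$ is known up to logarithmic factors (Jin et al., 2022). Our lower bounds use standard arguments of Assouad and Fano type, and the paired perturbation of Paninski (2008).

## Appendix B. Theoretical Results and Proofs

### B.1 Notation and Standard Facts

We write $\lesssim$ for inequality up to a universal constant. It suffices to obtain $C_1\varepsilon$-COI for a universal $C_1$, and then rescale $\varepsilon$. For a large universal $C_0$, set

$$D_1=d\log K+k+\log\tfrac1\delta,\qquad D_2=kL+\log\tfrac{|\mathcal C|}{\delta},\qquad N=\Big\lceil\frac{C_0(D_1+\Lambda D_2)}{\varepsilon^2}\Big\rceil,\qquad\rho=\frac{\varepsilon^4}{50kK^3}.$$

Let $\mathcal Q$ be a finite $\rho$-net of $\Delta(\mathcal O)$ in total variation. Let $\mathcal L_*$ be a smallest $\rho$-net of $[0,1]^{\mathcal O}$ in the sup norm. We distinguish two cases.

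- *Smooth case*, $\tau\le\rho^{-2}$. Here $\log(2+\tau)\lesssim L$. Set $s=1$.
- *Sharp case*, $\tau>\rho^{-2}$. Here $\Lambda=1+\log K$ and $\log|\mathcal L_*|\lesssim kL$. Set $s=\lceil\log(8|\mathcal L_*||\mathcal C|/\delta)/\log(K/\varepsilon)\rceil$, so that $s\log(K/\varepsilon)\lesssim D_2$.

We use four facts. The last two follow directly from the definitions.

**(F1)** $\mathcal H$ induces at most $(etK^2/d)^d$ labelings of $t\ge d$ points (Haussler and Long, 1995).

**(F2)** For a class of sets of VC dimension $D$, a sample of size $O((D+\log(1/\delta))/\varepsilon^2)$ estimates all their probabilities within $\varepsilon$, with probability at least $1-\delta$ (Talagrand, 1994).

**(F3)** $|G(\pi,\ell;p)-G(\pi',\ell;p)|\le\mathbb E_z\|\pi(\cdot\mid z)-\pi'(\cdot\mid z)\|_1$.

**(F4)** If two score vectors differ by at most $t/\tau$ in each coordinate, with $t\le1$, their softmax distributions satisfy $|\pi(a)-\pi'(a)|\le(e^{2t}-1)\pi'(a)\le7t\,\pi'(a)$.

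### B.2 The Cells and the Game

Take two pilot samples of $N$ contexts each. The *distance* between two deterministic policies is their probability of disagreement.

Let $I=\lceil\log_4(1/\varepsilon)\rceil$. For $0\le i\le I$, let $\mathcal H_i\subseteq\mathcal H$ be a maximal set whose pairwise distances on the first pilot exceed $4^{-i}$. Thus $|\mathcal H_0|=1$. For $i\ge1$, give each member of $\mathcal H_i$ a *parent* in $\mathcal H_{i-1}$ at empirical distance at most $4^{1-i}$.

Order the cost vectors $(c(z,a))_{c,a}$ lexicographically. Their values on the first pilot cut this order into finitely many *pieces*, which are singletons and open intervals. Let $\tilde c$ be $c$ rounded to a multiple of $\rho^3$.

A cell is specified by a piece, the values of all rounded costs, and the actions of all policies in $\bigcup_i\mathcal H_i$. Empty cells are allowed. A cell is *listed* if its piece is a singleton and its frequency in the second pilot exceeds $\varepsilon/s$. At most $s/\varepsilon$ cells are listed, and the unrounded costs are constant on each of them.

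**Lemma B.1.** *We have $\log|\mathcal H_i|\lesssim(i+1)d\log K$. With probability at least $1-\delta/4$, the pilots are accurate in the following sense:*

- *(P1) all true and empirical distances in $\mathcal H$ differ by at most $\varepsilon$;*
- *(P2) any set of at most $s$ unlisted cells has mass at most $3\varepsilon$.*

*Proof.* Suppose $|\mathcal H_i|\ge2$. By a union bound, $t=\lceil2\cdot4^i\log|\mathcal H_i|\rceil$ random pilot points distinguish all pairs in $\mathcal H_i$ with positive probability. Put $u=d^{-1}\log|\mathcal H_i|$. If $t<d$ then $u\le1$. Otherwise (F1) gives $u\le\log(4e\,4^iK^2u)$, so $u\lesssim i+\log K$.

By (F1), the disagreement sets have growth function at most $(etK^2/d)^{2d}$, and hence VC dimension $O(d\log K)$. So (F2) gives (P1).

Unions of $s$ intervals have VC dimension at most $2s$. The open pieces contain no point of the first pilot, so by (F2) any $s$ of them have total mass at most $\varepsilon$. Given the first pilot, unions of at most $s$ cells have VC dimension at most $s$. Any $s$ of the remaining unlisted cells have total frequency at most $\varepsilon$ in the second pilot, and so have mass at most $2\varepsilon$. This gives (P2). ∎

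The *description* of the pilots records the cell indices, the actions of the net policies on each cell, the parents, the rounded costs, and the list. There are countably many descriptions. Fix one, and let $\Theta$ be the set of pairs consisting of pilots with this description and an environment for which they are accurate.

Each $\theta\in\Theta$ determines $(\mu,q)$, and hence the law (2). The *risk* of a rule at $\theta$ is the probability that its table is not $C_1\varepsilon$-COI. Algorithm 1 uses, for each description, a fixed rule minimizing the supremum of the risk.

**Lemma B.2.** *Such a rule exists. If every finitely supported prior on $\Theta$ admits a rule of average risk at most $\delta/2$, then the minimizing rule has risk at most $\delta/2$ at every $\theta$.*

*Proof.* The counts range over a countable set and the tables over a finite set. The rules therefore form a countable product of simplices, which is compact and convex. Each risk is continuous and affine on it. The supremum of the risks is lower semicontinuous, so it attains its minimum.

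For finite $\Theta_0\subseteq\Theta$, the risk vectors form a compact convex subset of $\mathbb R^{\Theta_0}$. If this set missed $(-\infty,\delta/2]^{\Theta_0}$, a separating hyperplane would give a prior contradicting the hypothesis. So the closed sets of rules with risk at most $\delta/2$ at $\theta$ have the finite intersection property. Compactness gives a rule in all of them. ∎

### B.3 A Bernstein Inequality for the Sweep Predictor

Fix a finitely supported prior. Probabilities now refer to the joint law of $\theta$ and the counts. Write $\bar p_j=(\bar p_{ja})_a$. For a real array $\beta=(\beta_{ja})$, define

$$\Gamma(\beta)=\sup_{\ell\in[0,1]^{\mathcal O}}\Big|\sum_{j,a}\mu_j\beta_{ja}\langle\ell,q_{ja}-\bar p_{ja}\rangle\Big|=\max_{B\subseteq\mathcal O}\sum_{j,a}\mu_j\beta_{ja}\big(q_{ja}(B)-\bar p_{ja}(B)\big).$$

The equality holds because the supremum is attained at a vertex, and complementing $B$ changes the sign. The map $\Gamma$ is a seminorm.

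A *test with parameters $(b,\sigma,R)$* is an array in which $\beta_{ja}$ is a fixed measurable function of $\bar p_j$, and for which there are nonrandom numbers $v_j\in[0,b]$ and $w_{ja}\ge0$ with

$$\sum_a|\beta_{ja}|\le v_j,\qquad|\beta_{ja}|\le v_jw_{ja},\qquad\sum_aw_{ja}\le R,\qquad\sum_j\mu_jv_j^2\le\sigma^2\quad\text{almost surely}.$$

**Lemma B.3.** *Let $\beta$ be such a test and let $\delta'\in(0,1)$. Put $\lambda=\log(e+R)$ and $x=\log(3\cdot2^k/\delta')$. With probability at least $1-\delta'$,*

$$\Gamma(\beta)\le240\sqrt\lambda\,\Big(\sigma\sqrt{x/N}+bx/N\Big).$$

*Proof.* Fix $B\subseteq\mathcal O$ and $0<\eta\le1/(60b\sqrt\lambda)$. Define the true and observed residuals

$$T_j=m_j\sum_a\beta_{ja}\big(q_{ja}(B)-\bar p_{ja}(B)\big),\qquad X_j=\sum_{a,o}Y'_{jao}\,\beta_{ja}\big(\mathbf 1_B(o)-\bar p_{ja}(B)\big).$$

Fix an action $a_1$ and let $\hat m_j=\sum_oY_{ja_1o}$, which is $\mathrm{Poi}(m_j)$ given $\theta$. Put $y_j=1600\lambda\eta^2v_j^2$, so $y_j\le1/2$. In Steps 1–3 we fix $j$ and drop it from these symbols.

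**Step 1: The second sample.** We have $\mathbb E[X\mid\theta,\mathcal G_j]=T$. Since $\beta_j$ is $\mathcal G_j$-measurable, (3) gives $\mathbb E[T\mid\mathcal G_j]=0$. Hence

$$\mathbb E[X\mid\mathcal G_j]=0.\tag{4}$$

The Poisson moment generating function and the bound $e^u-1-u\le u^2$ for $|u|\le1$ give, whenever $|t|v\le1$,

$$\mathbb E\big[e^{t(X-T)}\mid\theta,\mathcal G_j\big]\le\exp\Big(t^2m\sum_a\beta_a^2\Big)\le e^{t^2v^2m}.\tag{5}$$

**Step 2: The first sample.** Let $u_a=mq_a(B)$ and $Y_a=\sum_{o\in B}Y_{ao}$. Define

$$\hat u_a=\min\{Y_a,\hat m\},\qquad\hat X=\sum_a\beta_a\big(\hat u_a-\hat m\,\bar p_a(B)\big),\qquad W=X-\hat X.$$

Write $\mathbb E_*$ for expectation given $(\theta,\mathcal F_{j-1})$. We claim that

$$\mathbb E_*\cosh(4\eta W)\le e^{ym}.\tag{6}$$

If $m=0$ or $v=0$ then $W=0$, so assume both are positive. Let $E_a=\min\{m,|Y_a-u_a|\}$ and $Z=\sum_a|\beta_a|E_a/v$. As $u_a\in[0,m]$, we have $|\min\{Y_a,m\}-u_a|\le E_a$. Thus $|\hat u_a-u_a|\le E_a+|\hat m-m|$, and

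$$|W|\le|X-T|+vZ+2v|\hat m-m|.\tag{7}$$

Bernstein's inequality for a Poisson variable bounds $\mathbb P_*(|Y_a-u_a|\ge t)$ by $2\exp(-t^2/(2u_a+2t/3))$. Because $E_a\le m$, it follows that $\mathbb P_*(E_a\ge t)\le2e^{-3t^2/(8m)}$ for *all* $t\ge0$.

Let $\psi(t)=e^{t^2/(8m)}-1$. Integrating the tail gives $\mathbb E_*\psi(E_a)\le\int_0^\infty2e^{-2u}\,du=1$. The function $\psi$ is convex and vanishes at zero, so

$$\psi(Z)\le\sum_a\frac{|\beta_a|}{v}\psi(E_a)\le\sum_aw_a\psi(E_a).$$

This holds pointwise, however $\beta$ depends on the data. Therefore

$$\mathbb E_*e^{Z^2/(8m)}\le1+R\le e^\lambda.\tag{8}$$

By Jensen's inequality, $\mathbb E_*e^{Z^2/(8m\lambda)}\le e$, so $\mathbb E_*Z^{2i}\le e\,i!\,(8m\lambda)^i$. Using $(2i)!\ge2^i(i!)^2$ in the power series of $\cosh$, we obtain $\mathbb E_*\cosh(tZ)\le e^{4e\lambda mt^2}$ for all $t$.

By (7) and convexity,

$$3\cosh(4\eta W)\le\cosh\big(12\eta(X-T)\big)+\cosh(12\eta vZ)+\cosh\big(24\eta v(\hat m-m)\big).$$

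Since $24\eta v\le1$, the three expectations are at most $e^{144\eta^2v^2m}$, $e^{576e\lambda\eta^2v^2m}$ and $e^{576\eta^2v^2m}$. Each is at most $e^{ym}$, which proves (6).

**Step 3: A supermartingale.** The variable $\hat X$ is $\mathcal G_j$-measurable, so (4) gives $X=W-\mathbb E[W\mid\mathcal G_j]$. Let $W'$ be a conditionally independent copy of $W$ given $\mathcal G_j$. By Jensen's inequality, symmetry and convexity,

$$\mathbb E[e^{\eta X}\mid\mathcal G_j]\le\mathbb E[\cosh(\eta(W-W'))\mid\mathcal G_j]\le\mathbb E[\cosh(2\eta W)\mid\mathcal G_j].$$

As $y\le1/2$, we have $\mathbb E_*e^{-2y\hat m}=e^{-m(1-e^{-2y})}\le e^{-ym}$. The Cauchy–Schwarz inequality, the bound $\cosh^2t\le\cosh2t$, and (6) now give $\mathbb E_*[\cosh(2\eta W)e^{-y\hat m}]\le1$. Since $\hat m$ is $\mathcal G_j$-measurable,

$$\mathbb E\big[e^{\eta X-y\hat m}\mid\mathcal F_{j-1}\big]\le\mathbb E\big[\cosh(2\eta W)e^{-y\hat m}\mid\mathcal F_{j-1}\big]\le1.\tag{9}$$

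**Step 4: Summing over cells.** Each of the sums

$$\sum_j(\eta X_j-y_j\hat m_j),\qquad\sum_j\big(\eta(T_j-X_j)-\eta^2v_j^2m_j\big),\qquad\sum_jy_j(\hat m_j-2m_j)$$

has exponential moment at most $1$. For the first, iterate (9) along $(\mathcal F_j)$. For the second, condition on $\theta$ and iterate (5). For the third, condition on $\theta$ and use $e^{y}-1\le2y$.

By Markov's inequality, all three are at most $x$ with probability at least $1-3e^{-x}$. Adding them gives

$$\frac1N\sum_jT_j\le\frac{3x}{\eta N}+3201\,\lambda\eta\sigma^2 .$$

Choose $\eta=(60\sqrt\lambda)^{-1}\min\{1/b,\ \sigma^{-1}\sqrt{x/N}\}$ and take a union bound over the $2^k$ sets $B$. ∎

### B.4 Proof of Theorem 4.1

Fix a description and a finitely supported prior on $\Theta$. We construct a rule of average risk at most $\delta/2$.

Fix $o_1\in\mathcal O$ and write $\mathbf e_o$ for the point mass at $o$. Draw $\xi_{jao}$ uniformly from $[0,1]$, independently of one another and of everything else. Set

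$$U_{ja}=\frac1k\sum_o\big(\xi_{jao}\mathbf e_o+(1-\xi_{jao})\mathbf e_{o_1}\big),\qquad\tilde p_{ja}=(1-\varepsilon)\bar p_{ja}+\varepsilon U_{ja}.$$

The rule outputs the table $p$, where $p_{ja}$ is a nearest point of $\mathcal Q$ to $\tilde p_{ja}$. Given $U$, the row $p_j$ is a fixed function of $\bar p_j$, and we apply Lemma B.3 conditionally on $U$. The distributions $p_{ja}$ and $\bar p_{ja}$ are within $2\varepsilon$ in total variation. So every policy $\pi$ that is constant on cells satisfies

$$|G(\pi,\ell;p)|\le\Gamma(\pi)+2\varepsilon\quad\text{for all }\ell.\tag{10}$$

**Step 1: Hypothesis-OI.** View deterministic policies as arrays of indicators. The member of $\mathcal H_0$ is a test with parameters $(1,1,1)$.

Let $h\in\mathcal H_i$ have parent $h'$. By (P1), their true distance is at most $4^{1-i}+\varepsilon\le8\cdot4^{-i}$. Hence $\beta=h-h'$ is a test with parameters $(2,\,6\cdot2^{-i},\,1)$, using $v_j=2\cdot\mathbf 1\{h\ne h'\text{ on cell }j\}$ and $w_{ja}=|\beta_{ja}|/2$.

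Apply Lemma B.3 at level $i$ with $\delta'=2^{-i}\delta/(16|\mathcal H_i|)$, so that $x\lesssim(i+1)D_1$. Sum along the chain of parents. With probability at least $1-\delta/8$, every $h\in\mathcal H_I$ satisfies

$$\Gamma(h)\lesssim\sum_{i=0}^I\Big(2^{-i}\sqrt{\frac{(i+1)D_1}{N}}+\frac{(i+1)D_1}{N}\Big)\lesssim\varepsilon+(I+1)^2\varepsilon^2\lesssim\varepsilon.$$

By (P1), every member of $\mathcal H$ is within true distance $2\varepsilon$ of $\mathcal H_I$. So (10) and (F3) give Hypothesis-OI with error $O(\varepsilon)$.

**Step 2: Decision-OI in the smooth case.** Let $\tilde\pi^{\ell,c}$ be the softmax policy computed from $p$, $\ell$ and $\tilde c$. It is constant on cells. Predicted losses lie in $[0,1]$, so

$$\tilde\pi^{\ell,c}(a\mid j)\le w_{ja}:=\min\{1,\ e^\tau\tilde\pi^{0,c}(a\mid j)\}.$$

The policy $\tilde\pi^{0,c}$ does not depend on $p$, so $w$ is nonrandom. Also $\sum_aw_{ja}\le R:=\min\{K,e^\tau\}$, and $\log(e+R)\le2\Lambda$.

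Let $I'=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le i\le I'$, take a sup-norm net $\mathcal L_i$ of $[0,1]^{\mathcal O}$ with radius $2^{-i}/(1+\tau)$ and $\log|\mathcal L_i|\lesssim(i+1)k\log(2+\tau)$. For $\ell\in\mathcal L_0$, the policy $\tilde\pi^{\ell,c}$ is a test with parameters $(1,1,R)$. If $\ell\in\mathcal L_i$ has nearest point $\ell'\in\mathcal L_{i-1}$, then by (F4) the difference $\tilde\pi^{\ell,c}-\tilde\pi^{\ell',c}$ is a test with parameters $(14\cdot2^{-i},\,14\cdot2^{-i},\,R)$.

Apply Lemma B.3 with $\delta'=2^{-i}\delta/(16|\mathcal L_i||\mathcal C|)$. With probability at least $1-\delta/8$, all $\ell\in\mathcal L_{I'}$ and $c\in\mathcal C$ satisfy

$$\Gamma(\tilde\pi^{\ell,c})\lesssim\sqrt\Lambda\sum_{i\ge0}2^{-i}\Big(\sqrt{\frac{(i+1)D_2}{N}}+\frac{(i+1)D_2}{N}\Big)\lesssim\varepsilon.$$

For any $\omega$, the scores of $\pi^\omega$ differ from those of one of these policies by at most $\varepsilon/(1+\tau)+\rho^3\le2\varepsilon/\tau$. Now (F4), (F3) and (10) give Decision-OI with error $O(\varepsilon)$.

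**Step 3: Three events for the sharp case.** For $\ell_0\in\mathcal L_*$ and $c\in\mathcal C$, call $\langle\ell_0,p_{ja}\rangle+\tilde c(j,a)$ the *reference scores*. Let $\pi_\circ^{\ell_0,c}$ take their first minimizer. We show that each of the following holds with probability at least $1-\delta/8$.

*(i) For all $\ell_0$ and $c$, we have $\Gamma(\pi_\circ^{\ell_0,c})\lesssim\varepsilon$.*

These are $|\mathcal L_*||\mathcal C|$ tests with parameters $(1,1,K)$. Lemma B.3 applies with $x\lesssim D_2$ and $\lambda\le2\Lambda$.

*(ii) For every set $S$ of at most $s$ listed cells and every $\ell$,*

$$\sum_{j\in S}\mu_j\max_a|\langle\ell,q_{ja}-p_{ja}\rangle|\lesssim\varepsilon.$$

Consider the arrays that vanish outside such a set $S$ and have exactly one nonzero entry, equal to $\pm1$, in each row of $S$. They are tests with parameters $(1,1,1)$, and there are at most $(2eK/\varepsilon)^s$ of them. Lemma B.3 with $x\lesssim D_2$ bounds $\Gamma$ by $O(\varepsilon)$ on all of them. Replacing $\bar p$ by $p$ adds at most $2\varepsilon$.

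For the last event, call a cell *tied* for $(\ell_0,c)$ if two of its reference scores are within $6\rho$.

*(iii) For all $c$, and all $\ell_0$ with $\max\ell_0-\min\ell_0\ge\varepsilon$, fewer than $s$ tied cells have mass at least $\varepsilon/s$, and the other tied cells have total mass less than $\varepsilon$.*

Fix $(\ell_0,c)$, and condition on $\theta$ and the counts. In $\langle\ell_0,\tilde p_{ja}\rangle$, some $\xi_{jao}$ has a coefficient of magnitude at least $\varepsilon^2/(2k)$. So this variable has density at most $2k/\varepsilon^2$. A tie forces two scores computed from $\tilde p$ to be within $8\rho$. Cells are therefore tied independently, each with probability at most

$$\frac{K^2}{2}\cdot16\rho\cdot\frac{2k}{\varepsilon^2}\le\frac{\varepsilon^2}{eK}.$$

The sum of $\min\{1,s\mu_j/\varepsilon\}$ over tied cells thus has mean at most $s\varepsilon/(eK)$. By the Chernoff bound, it reaches $s$ with probability at most $(\varepsilon/K)^s\le\delta/(8|\mathcal L_*||\mathcal C|)$. If it is below $s$, both assertions hold. A union bound proves (iii).

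**Step 4: Decision-OI in the sharp case.** Assume (i)–(iii). Fix $\omega=(\ell,c)$, and take $\ell_0\in\mathcal L_*$ within $\rho$ of $\ell$. If $\max\ell_0-\min\ell_0<\varepsilon$, then $\ell$ has range of length at most $3\varepsilon$, and every policy has absolute gap at most $3\varepsilon$.

Otherwise, we compare the gaps of $\pi^\omega$ and $\pi_\circ=\pi_\circ^{\ell_0,c}$ cell by cell.

- On an untied cell, the scores $f_a^\omega(z)$ are within $2\rho$ of the reference scores. They have the same minimizer, with margin at least $2\rho$. So $\pi^\omega$ gives the other actions total probability at most $Ke^{-2\tau\rho}\le\varepsilon$. These cells contribute at most $2\varepsilon$ to the difference.
- The tied cells of mass below $\varepsilon/s$ have total mass at most $\varepsilon$, by (iii). The remaining unlisted tied cells have total mass at most $3\varepsilon$, by (iii) and (P2). Together they contribute at most $8\varepsilon$.
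- Fewer than $s$ cells remain, and all are listed. Both policies are constant on each of them, because the unrounded costs are. They contribute at most twice the sum in (ii).

With (i) and (10), this gives $|G(\pi^\omega,\ell;p)|\lesssim\varepsilon$.

**Step 5: Removing the prior.** In both cases, $p$ is $C_1\varepsilon$-COI with probability at least $1-\delta/2$, for a universal $C_1$. The prior was arbitrary. By Lemma B.2, the rule of Algorithm 1 has risk at most $\delta/2$ throughout $\Theta$.

The pilots are inaccurate with probability at most $\delta/4$. Also $\mathbb P(M>4N/\gamma)\le e^{-2N/(3\gamma)}\le\delta/4$. The algorithm therefore succeeds with probability at least $1-\delta$, using at most $2N+4N/\gamma$ samples. ∎

### B.5 Proof of Theorem 4.3

Let $\alpha=64\varepsilon\le1/4$. Fix distinct actions $a_0,a_1$; for query costs, choose them with $r(a_0)=0$ and $r(a_1)=1$. The logging policy gives each $a\ne a_0$ probability $\gamma$, and gives the rest to $a_0$. In every construction the context distribution is known. We use repeatedly that Bernoulli laws with means in $[1/4,3/4]$ differing by at most $2\alpha$ have KL divergence $O(\alpha^2)$.

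Under Hypothesis-OI, minimizing the simulated loss over a finite $\mathcal H$ gives regret at most $2\varepsilon$. So either task yields a family of policies with regret at most $2\varepsilon$ for every $\omega$. Steps 2 and 3 use only this consequence, with $\mathcal C=\{0\}$.

**Step 1: A recovery bound.** Index environments by vectors $v$ of length $M$ over an alphabet of size $Q\ge2$, with one symbol designated *null*. Let $P_v$ be the law of the data, and let $v^{(i)}$ be $v$ with coordinate $i$ set to null. Suppose that:

- $\mathrm{KL}(P_v\,\|\,P_{v^{(i)}})\lesssim n\gamma\alpha^2/M$ for all $v$ and $i$;
- an estimator $\hat v$ makes at most $M/8$ errors with probability at least $7/8$, under every $v$.

We claim that

$$n\gamma\alpha^2\gtrsim M\log Q.\tag{11}$$

Draw $v$ uniformly. Some coordinate $i$ has $\mathbb P(\hat v_i=v_i)\ge49/64>3/4$. If the data came from $P_{v^{(i)}}$ instead, this probability would be $1/Q$. By data processing, the average of $\mathrm{KL}(P_v\|P_{v^{(i)}})$ is at least $\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/Q))\gtrsim\log Q$. This proves (11).

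**Step 2: The term $d\log K$.** Take $M=d$ equally likely contexts, $\mathcal H=\mathcal A^d$, and $\ell=\mathbf 1_{\{o_1\}}$. Only two outcomes occur. For $v\in\mathcal A^d$, with null symbol $a_0$, set

$$p^*(o_1\mid i,a)=\begin{cases}1/2,&a=a_0,\\ 1/2-\alpha,&a=v_i\ne a_0,\\ 1/2+\alpha,&\text{otherwise}.\end{cases}$$

Setting $v_i$ to null changes at most one context-action pair, whose logging probability is $\gamma/d$. So the KL condition holds.

At context $i$, action $v_i$ beats every other action by at least $\alpha$. Let $\hat v_i$ be a most probable action of the learned policy. Each error adds at least $\alpha/(2d)$ to the regret. On success, the error fraction is thus at most $4\varepsilon/\alpha\le1/8$. By (11), $n\gamma\varepsilon^2\gtrsim d\log K$.

**Step 3: The terms $k$ and $\log(1/\delta)$.** Take one context, $\mathcal H=\{a_0,a_1\}$, and $M=\lfloor k/2\rfloor$ pairs of outcomes $(i,\pm)$. For $v\in\{\pm1\}^M$, action $a_1$ yields $(i,\pm)$ with probability $(1\pm\alpha v_i)/(2M)$. All other actions are uniform on these $2M$ outcomes. The KL condition holds, with either symbol as null.

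Suppose one family of policies has regret at most $2\varepsilon$, for all losses, under both $v$ and $v'$. Let $\kappa$ be the fraction of coordinates where they differ. Put $t=(v-v')/2$ and $\ell(i,\pm)=(1\pm t_i)/2$.

Action $a_1$ has loss $(1+\alpha\kappa)/2$ under $v$ and $(1-\alpha\kappa)/2$ under $v'$. All other actions have loss $1/2$. The two regrets of any policy therefore sum to $\alpha\kappa/2$, so $\kappa\le8\varepsilon/\alpha=1/8$.

Let $\hat v$ be any vector under which the learned family has regret at most $2\varepsilon$ for all losses, if one exists. On success it makes at most $M/8$ errors. By (11), $n\gamma\varepsilon^2\gtrsim k$.

The same construction with $M=1$ gives a test between two environments with both error probabilities at most $\delta$. As in Gao et al., the Bretagnolle–Huber inequality then gives $n\gamma\varepsilon^2\gtrsim\log(1/(4\delta))\gtrsim\log(1/\delta)$.

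**Step 4: The term $\log n_{\mathcal C}$.** We may assume $n_{\mathcal C}\ge3$. Take $M=\lfloor\log_3n_{\mathcal C}\rfloor$ equally likely contexts, two outcomes, and $\ell=\mathbf 1_{\{o_1\}}$. Let $\mathcal H$ consist of the constant policies $a_0$ and $a_1$. For $v\in\{\pm1\}^M$, the expected loss at context $i$ is $3/4$ for $a_0$, is $1/2-\alpha v_i$ for $a_1$, and is $1$ for every other action. The KL condition holds.

*Task 2.* Use the $3^M$ query costs $r(a)(1/4+\alpha t_i)$ with $t\in\{-1,0,1\}^M$. The total loss of $a_1$ is then $3/4+\alpha(t_i-v_i)$. By locality, the probability $\pi_i$ of choosing $a_1$ at context $i$ is the same for all $t$ with $t_i=0$.

First take $t_i=0$ where $v_i=1$, and $t_i=v_i$ elsewhere. Then $a_1$ is optimal everywhere, and the regret is at least $\frac\alpha M\sum_{i:v_i=1}(1-\pi_i)$.

Next take $t_i=0$ where $v_i=-1$, and $t_i=v_i$ elsewhere. Then $a_0$ is optimal everywhere, and the regret is at least $\frac\alpha M\sum_{i:v_i=-1}\pi_i$.

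On success both regrets are at most $\varepsilon$. Thresholding $\pi_i$ at $1/2$ therefore recovers $v$ with error fraction at most $4\varepsilon/\alpha\le1/8$.

*Task 1.* For $T\subseteq[M]$, let $h_T$ choose $a_1$ on $T$ and $a_0$ elsewhere. Let $c_T$ charge nothing for the action of $h_T$, and $2+\tau^{-1}\log(K/\varepsilon)$ for every other action. This uses $2^M\le n_{\mathcal C}$ costs.

The policy $\pi^{(\ell,c_T)}$ follows $h_T$ with probability at least $1-\varepsilon$. So Decision-OI and (F3) give $|G(h_T,\ell;p)|\le3\varepsilon$ for all $T$. Write $g_{ia}=p^*(o_1\mid i,a)-p(o_1\mid i,a)$. Subtracting the gaps for $T=\{i:g_{ia_1}>g_{ia_0}\}$ and its complement gives

$$\frac1M\sum_i|g_{ia_1}-g_{ia_0}|\le6\varepsilon.$$

Now $p(o_1\mid i,a_0)-p(o_1\mid i,a_1)-1/4=\alpha v_i+g_{ia_1}-g_{ia_0}$. Its sign recovers $v_i$, with error fraction at most $6\varepsilon/\alpha\le1/8$.

For both tasks, (11) gives $n\gamma\varepsilon^2\gtrsim\log n_{\mathcal C}$. The maximum of the four lower bounds is at least a quarter of their sum. ∎

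## Appendix C. Proofs for Section 5

**Proof of Proposition 5.1.** Work at accuracy $\varepsilon'$, a small constant multiple of $\varepsilon$. Let $N$ be a large constant times $(D_1+k\log(2+\tau)+\log|\mathcal C|)/\varepsilon'^2$. Build the nets $\mathcal H_i$ from a pilot, and draw one thinned Poisson sample as in Section 3.1, keeping the contexts themselves.

Let $\beta(z,a)$ be fixed, with $\sum_a|\beta(z,a)|\le v(z)\le b$ and $\mathbb Ev(z)^2\le\sigma^2$. Extend $G$ linearly to such $\beta$, and define

$$\hat G(\beta,\ell)=\frac1N\sum_{(z,a,o)\text{ in the sample}}\beta(z,a)\big(\ell(o)-\langle\ell,p(\cdot\mid z,a)\rangle\big).$$

As in (5), $\mathbb E\,e^{tN(\hat G-G)}\le e^{t^2\sigma^2N}$ whenever $|t|b\le1$. A Chernoff bound and a union bound over $B\subseteq\mathcal O$ show that the seminorm $\sup_\ell|\hat G(\beta,\ell)-G(\beta,\ell;p)|$ satisfies the conclusion of Lemma B.3 with $\lambda=1$.

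Run the chains in Steps 1 and 2 of Appendix B.4 with this seminorm and the unrounded costs. With probability at least $1-\delta$, we obtain estimates within $O(\varepsilon')$ of the gaps of all pairs in the finite list

$$\{(h,\mathbf 1_B):h\in\mathcal H_I,\ B\subseteq\mathcal O\}\ \cup\ \{(\pi^{(\ell,c)},\ell):\ell\in\mathcal L_{I'},\ c\in\mathcal C\}.$$

By (P1), (F3) and (F4), every absolute gap in Definition 2.1 exceeds the largest one in this list by at most $O(\varepsilon')$. Choose $\varepsilon'$ so that both errors are at most $\varepsilon/8$.

If some estimate exceeds $3\varepsilon/4$ in absolute value, return that pair and its sign. Its signed gap exceeds $5\varepsilon/8$. Otherwise all absolute gaps are at most $\varepsilon$, and the auditor certifies COI. ∎

**Proof of Proposition 5.2.** Define $N$ with $\Lambda=1$. Append a uniform seed in $[N]$ to each context, and split every cell by its value. Then $m_j\le1$ for all $j$.

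In Lemma B.3 we now have $Z\le m\le1$, so $e^{Z^2/(8m)}\le e$. This replaces (8), which was the only use of $R$, and the lemma holds with $\lambda=1$. Any $s$ cells have total mass at most $s/N\le\varepsilon$, so (P2) holds with an empty list. The rest of Appendix B.4 is unchanged. ∎
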